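\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dep}{dep}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}

\title{Optimal dependence on the alphabet size\\in learning discrete graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the number of samples needed to learn a discrete graphical model of bounded width grows with the alphabet size $q$.
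If every maximal interaction has an entry of size at least $\varepsilon$, the minimax sample complexity for models of order $t$ on $p$ variables is of order $q^t\varepsilon^{-2}\log(pq)$.
For pairwise models, this replaces the known bound $q^4\varepsilon^{-4}\log(pq)$.
If instead every edge of a pairwise model has root mean square at least a fixed constant, the minimax sample complexity is of order $q\sqrt{\log p}+\log p$.
The graph can then be recovered from far fewer samples than a single edge has parameters.
Both rates are attained in polynomial time, without bounded degree, incoherence, or decay of correlations.
\end{abstract}

\section{Introduction}

Consider learning, from independent samples, a graphical model
\begin{equation}
\label{eq:model}
P(x)\propto e^{H(x)},\qquad H(x)\coloneqq\sum_{1\le|S|\le t}\theta_S(x_S),\qquad x\in[q]^p,
\end{equation}
where $[q]\coloneqq\{1,\dots,q\}$ and $S$ ranges over subsets of $[p]$.
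An interaction $\theta_S$ is a table with $q^{|S|}$ entries.
The alphabet size therefore matters as soon as the variables are amino acids \citep{Ekeberg2013}, words, or finely quantized measurements.

For pairwise models of bounded width, \citet{Klivans2017} gave a polynomial-time algorithm whose sample complexity is logarithmic in $p$ and polynomial in $q$.
\citet{Wu2019} lowered the dependence on the alphabet from $q^5$ to $q^4$.
\citet{Vuffray2020} treated interactions of every order.
The standard lower bounds concern binary variables \citep{Santhanam2012}, and to our knowledge the optimal power of $q$ has remained open even for $t=2$.

In this paper, we find this power.
Under the entrywise separation condition of \citet{Klivans2017} and \citet{Wu2019}, it is $q^2$ for pairwise models and $q^t$ in general.
The dependence on the accuracy, the dimension, and the confidence level is optimal at the same time.
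For large alphabets, so is the dependence $e^{2t\lambda}$ on the width $\lambda$.

The factor $q^t$ is the number of entries of one interaction, which suggests that finding the structure is as hard as estimating the parameters.
Our second result shows that this is false when edges are separated from zero in mean square.
For pairwise models the optimal dependence on $q$ is then linear, although estimating a single edge still takes order $q^2$ samples.

\subsection{Related work}

\paragraph{Graphical model selection}
\citet{Bresler2015} learned Ising models of bounded degree by greedily conditioning on variables.
\citet{Hamilton2017} extended this method to general orders and alphabets.
\citet{Jalali2011} analyzed group-sparse regression under incoherence and eigenvalue conditions.
\citet{Vuffray2016} and \citet{Lokhov2018} introduced interaction screening, and its general form \citep{Vuffray2020} is the initial step of our first estimator.
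Recent analyses of related losses concern learning from low-order statistics \citep{Jayakumar2026} and score matching \citep{Smedira2026}.

\paragraph{Scoring rules and orthogonal estimation}
Losses that avoid the normalizing constant on discrete spaces are studied by \citet{Dawid2012}.
The losses with which we refit slices of the interactions are of the Bregman type considered by \citet{Gutmann2011}.
Our final estimate has an error of second order in the nuisance estimates.
This idea comes from doubly robust estimation of odds ratios \citep{Tchetgen2010} and from orthogonal estimation with sample splitting \citep{Chernozhukov2018}.
The difficulty here is to estimate the nuisance accurately at every tuple of symbols without losing a power of $q$.

\paragraph{Distribution testing and regularity}
Independence can be tested with fewer samples than a joint distribution has entries \citep{Batu2001}.
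The square-root rates for uniformity testing are due to \citet{Paninski2008} and, with high probability, to \citet{Diakonikolas2018}.
We use their type of random perturbation in one lower bound.
General tests of conditional independence pay polynomially for the number of values of the conditioning variable \citep{Canonne2018}, which is $q^d$ for $d$ neighbors.
We avoid this cost by conditioning on one event of constant probability.
The analysis uses Maurey's sampling argument \citep{Pisier1981} and the energy increment argument of \citet{Frieze1999}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and the learning problems.
Section~\ref{sec:main} presents the two rates and the estimators that attain them.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:examples} gives two examples.
The appendices contain auxiliary lemmas and the remaining proofs.

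\section{Preliminaries}
\label{sec:prelim}

In this section, we define the model classes and their sample complexities.

\subsection{Notation}

Throughout, $p\ge t\ge2$, $q\ge2$, $\lambda>0$, and $0<\delta\le1/4$.
We set
\[
L\coloneqq\log(pq/\delta),\qquad L_0\coloneqq\log(p/\delta).
\]
Positive constants may change from line to line.
A constant $c_t$ depends only on $t$.
A constant $C$ depends only on $t$ and $\lambda$, and is at most $\exp\{c_t(1+\lambda)\}$.
A constant $C_*$ depends only on $\lambda$ and $\varepsilon$.

For a probability measure $R$, we write $R[f]$ for the expectation of $f$ and $\norm{f}_R$ for its norm in $L^2(R)$.
The norm $\norm{\,\cdot\,}_2$, the inner product $\ang{\,\cdot\,,\,\cdot\,}$, and densities refer to the uniform probability measure unless stated otherwise.
For $A\subset[p]$, the coordinates outside $A$ are denoted by $x_{-A}$, and $U_Af$ is the uniform average of $f$ over $x_A$.
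The projection
\[
\Pi_S\coloneqq\prod_{i\in S}(\mathrm{Id}-U_i)
\]
annihilates every function that does not depend on some coordinate in $S$.
It satisfies $\norm{\Pi_Sf}_\infty\le2^{|S|}\norm{f}_\infty$ and $\norm{\Pi_Sf}_2\le\norm{f}_2$.

\subsection{Discrete graphical models}

We use the centered parametrization of \eqref{eq:model}, in which $U_i\theta_S=0$ for $i\in S$.
This parametrization is unique.

\begin{definition}[Width and structure]
The \emph{width} and the \emph{total width} of a model are, respectively,
\[
\max_{i\in[p],\,u\in[q]}\ \sum_{S\ni i}\ \max_{x_S:\,x_i=u}|\theta_S(x_S)|
\qquad\text{and}\qquad
\max_{i\in[p]}\sum_{S\ni i}\norm{\theta_S}_\infty .
\]
The \emph{structure} consists of the inclusion-maximal members of $\{S\mid |S|\ge2,\ \theta_S\ne0\}$.
\end{definition}

The width is at most the total width.
For $t=2$, it is the width used by \citet{Wu2019}, and the structure is the edge set of the graph.

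Suppose that the width is at most $\lambda$.
For $|A|\le t$, define
\[
H_A\coloneqq H-U_AH=\sum_{T\cap A\ne\emptyset}\theta_T,
\]
so that $|H_A|\le|A|\lambda$.
Let $\mu_A$ be the distribution of $x_{-A}$ proportional to $e^{U_AH}$.
Then
\begin{equation}
\label{eq:cavity}
P(x)=\gamma_A\,q^{-|A|}e^{H_A(x)}\mu_A(x_{-A}),\qquad e^{-|A|\lambda}\le\gamma_A\le e^{|A|\lambda}.
\end{equation}
Thus, $P$ is within a factor $e^{2|A|\lambda}$ of the product $Q_A$ of the uniform measure on $[q]^A$ and $\mu_A$.
In particular, $\norm{\,\cdot\,}_P$ and $\norm{\,\cdot\,}_{Q_A}$ agree up to a factor $C$.
Since $U_A$ is a contraction on $L^2(Q_A)$, we also have
\begin{equation}
\label{eq:average}
\norm{U_Af}_P\le C\norm{f}_P .
\end{equation}

\subsection{Sample complexity}

The sample complexity of a class is the least $n$ for which some estimator, given $n$ independent samples from any model in the class, returns its structure with probability at least $1-\delta$.
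We study two classes.
\begin{itemize}
\item \emph{Entrywise separation.} The order is at most $t$, the width is at most $\lambda$, and $\norm{\theta_S}_\infty\ge\varepsilon$ for every $S$ in the structure. The sample complexity is denoted by $n_\infty$.
\item \emph{Mean-square separation.} The order is $t=2$, the total width is at most $\lambda$, and $\norm{\theta_{ij}}_2\ge\varepsilon$ for every edge. The sample complexity is denoted by $n_2$.
\end{itemize}

\section{Main results}
\label{sec:main}

In this section, we determine $n_\infty$ and $n_2$.

\subsection{Entrywise separation}

For $A\ne\emptyset$ and $a\in[q]^A$, define two functions of $x_{-A}$:
\begin{equation}
\label{eq:slices}
g_{A,a}\coloneqq\sum_{T\supseteq A}\theta_T(a,\,\cdot\,),\qquad
b_{A,a}\coloneqq\sum_{\emptyset\ne B\subsetneq A}U_{A\setminus B}\,g_{B,a_B}.
\end{equation}
We call $g_{A,a}$ a \emph{slice}.
By centering, $U_{A\setminus B}\,g_{B,a_B}$ collects exactly the terms with $T\cap A=B$.
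Hence, for $A=\{i_1<\dots<i_s\}$,
\begin{equation}
\label{eq:decomposition}
H_A(a,\,\cdot\,)=g_{A,a}+b_{A,a},\qquad
H_A=\sum_{k=1}^sU_{\{i_1,\dots,i_{k-1}\}}H_{\{i_k\}},
\end{equation}
where the second identity is a telescoping sum.

Let $\G_A$ be the set of functions $\sum_T\varphi_T(x_T)$, with $T\subset[p]\setminus A$ and $|T|\le t-|A|$, such that $\sum_T\norm{\varphi_T}_\infty\le\lambda$.
Let $\mathcal{H}_i$ be the set of functions $\sum_{T\ni i,\,|T|\le t}\varphi_T(x_T)$ such that $U_i\varphi_T=0$ for all $T$ and $\sum_T\max_{x_T:\,x_i=u}|\varphi_T(x_T)|\le\lambda$ for all $u$.
The width bound gives $g_{A,a}\in\G_A$ and $H_{\{i\}}\in\mathcal{H}_i$.

The estimator splits the sample into $t+1$ equal parts, with empirical measures $P^{(0)},\dots,P^{(t)}$.
Each minimization below is performed to additive accuracy
\[
r\coloneqq\sqrt{(q^t+q^{t-1}L)/n}.
\]
The estimate $\hat b_{A,a}$ is defined by \eqref{eq:slices} with $\hat g$ in place of $g$.
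It involves only sets smaller than $A$.

\begin{description}
\item[Step $0$.]
For each $i$, let $\tilde H_{\{i\}}$ minimize $P^{(0)}[e^{-g}]$ over $g\in\mathcal{H}_i$.
Define $\tilde H_A$ from these functions by the second identity in \eqref{eq:decomposition}.
\item[Steps $s=1,\dots,t-1$.]
For each $A$ with $|A|=s$ and each $a\in[q]^A$, let $\hat g_{A,a}$ minimize
\begin{equation}
\label{eq:loss}
P^{(s)}\Bigl[q^s1_{\{x_A=a\}}\,e^{-\hat b_{A,a}-g}+e^{-\tilde H_A}\,g\Bigr]
\quad\text{over }g\in\G_A .
\end{equation}
\item[Step $t$.]
For $2\le|S|\le t$ and $a\in[q]^S$, set
\[
Y_{S,a}\coloneqq q^{|S|}1_{\{x_S=a\}}\,e^{-\hat b_{S,a}}.
\]
Divide the last part of the sample into $\lceil8\log\{4(pq)^t/\delta\}\rceil$ equal groups.
Let $\hat y_S(a)$ be the median of the group means of $Y_{S,a}$.
Output
\[
\hat\theta_S\coloneqq\Pi_S\log\hat y_S,
\]
or $\hat\theta_S\coloneqq0$ if some entry of $\hat y_S$ vanishes.
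\end{description}

All the programs are convex, and their constraints have linear descriptions of size polynomial in $(pq)^t$.
For fixed $t$ and $\lambda$, the running time is therefore polynomial in $n$, $p$, and $q$.

The following proposition shows that all the slices are estimated accurately at once.
Appendix~\ref{app:slices} contains its proof.

\begin{proposition}
\label{prp:slices}
Suppose that the width is at most $\lambda$ and $r\le1/C$.
Then, with probability at least $1-\delta/2$,
\[
\norm{\hat g_{A,a}-g_{A,a}}_P^2\le Cr
\qquad\text{for all }1\le|A|\le t-1\text{ and }a\in[q]^A .
\]
\end{proposition}

This error is of order $\sqrt r$.
The projection in Step $t$ removes its linear effect, which gives the following theorem.

\begin{theorem}
\label{thm:estimation}
Suppose that the width is at most $\lambda$, that $0<\varepsilon\le1$, and that
\[
n\ge\frac{c_t\,e^{2t\lambda}q^tL+C\,(q^t+q^{t-1}L)}{\varepsilon^2}.
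\]
Then, with probability at least $1-\delta$, we have $\norm{\hat\theta_S-\theta_S}_\infty\le\varepsilon$ for every $S$ with $2\le|S|\le t$ such that $\theta_T=0$ for all $T\supsetneq S$.
This includes every set of size $t$.
\end{theorem}

\begin{proof}
Condition on the first $t$ parts of the sample, and suppose that the conclusion of Proposition~\ref{prp:slices} holds.
Fix a set $S$ as in the statement.
Put $s\coloneqq|S|$ and $\Delta_a\coloneqq b_{S,a}-\hat b_{S,a}$.
Then $|\Delta_a|\le2^{t+1}\lambda$, and \eqref{eq:average} gives $\mu_S[\Delta_a^2]\le Cr$.

The assumption on $S$ means that $g_{S,a}=\theta_S(a)$.
By \eqref{eq:cavity} and \eqref{eq:decomposition},
\[
y_S(a)\coloneqq P[Y_{S,a}]=\gamma_S\,e^{\theta_S(a)}\mu_S[e^{\Delta_a}].
\]
Jensen's inequality and $\log y\le y-1$ yield
\[
0\le\log\mu_S[e^{\Delta_a}]-\mu_S[\Delta_a]\le\mu_S[e^{\Delta_a}-1-\Delta_a]\le Cr.
\]
The function $a\mapsto\mu_S[\Delta_a]$ is a sum of functions of $a_B$ with $B\subsetneq S$, so $\Pi_S$ annihilates it.
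Since $\Pi_S\theta_S=\theta_S$, the condition on $n$ gives
\begin{equation}
\label{eq:bias}
\norm{\Pi_S\log y_S-\theta_S}_\infty\le2^tCr\le\varepsilon/2 .
\end{equation}

Next, \eqref{eq:cavity} gives $P[Y_{S,a}^2]=\gamma_S\,q^se^{2\theta_S(a)}\mu_S[e^{2\Delta_a-H_S(a,\cdot)}]$.
The variance of $e^{\Delta_a}$ under $\mu_S$ is at most $Cr$, and its mean is at least $1/C$.
Hence,
\[
\frac{P[Y_{S,a}^2]}{y_S(a)^2}\le q^se^{2s\lambda}\,\frac{\mu_S[e^{2\Delta_a}]}{\mu_S[e^{\Delta_a}]^2}\le2q^te^{2t\lambda}.
\]
Let $\kappa\coloneqq2^{-t-2}\varepsilon$.
Each group in Step $t$ has at least $8q^te^{2t\lambda}/\kappa^2$ samples.
By Chebyshev's inequality, a group mean has relative error at most $\kappa$ with probability at least $3/4$.
By Hoeffding's inequality, the median has this accuracy except with probability $\delta/\{4(pq)^t\}$.
There are at most $2(pq)^t$ pairs $(S,a)$.
Thus, except with probability $\delta/2$, all the sets under consideration satisfy
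\[
\norm{\Pi_S(\log\hat y_S-\log y_S)}_\infty\le2^t\cdot2\kappa=\varepsilon/2 .
\]
Adding \eqref{eq:bias} proves the claim.
\end{proof}

The next theorem states that this sample size is optimal, even if only the structure is required.

\begin{theorem}
\label{thm:entrywise}
For $0<\varepsilon\le2^{-t}\min\{1,\lambda\}$,
\[
\frac{e^{2t\lambda}}{c_t}\cdot\frac{q^tL}{\varepsilon^2}
\;\le\;n_\infty\;\le\;
\Bigl(c_t\,e^{2t\lambda}+\frac Cq+\frac CL\Bigr)\frac{q^tL}{\varepsilon^2}.
\]
Thus, $n_\infty\asymp q^tL/\varepsilon^2$ for fixed $t$ and $\lambda$.
If $\min\{q,L\}\ge C$, then $n_\infty\asymp e^{2t\lambda}q^tL/\varepsilon^2$ with constants that depend only on $t$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:estimation} with accuracy $\varepsilon/3$, and select the sets with $\norm{\hat\theta_S}_\infty>\varepsilon/2$.
Every member of the structure is selected.
A set that is not contained in any member is not selected.
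The maximal selected sets therefore form the structure.
The lower bound is proved in Section~\ref{sec:lower}.
\end{proof}

\begin{remark}[Comparison with \citet{Wu2019}]
For $t=2$, the same width, and the same error norm, \citet{Wu2019} require $O(\lambda^2e^{14\lambda}q^4\varepsilon^{-4}L)$ samples.
Theorem~\ref{thm:entrywise} halves the powers of both $q$ and $1/\varepsilon$, and shows that neither can be lowered further.
For large alphabets it also replaces $\lambda^2e^{14\lambda}$ by the optimal $e^{4\lambda}$.
\end{remark}

\begin{remark}[Comparison with \citet{Vuffray2020}]
Theorem~2 of \citet{Vuffray2020} covers general bases and has the factor $q^{2(t-1)}\varepsilon^{-4}$.
It has further factors involving the $\ell_1$ norm of the coefficients and a nonsingularity constant of the basis, and these may also grow with $q$.
Theorem~\ref{thm:estimation} allows every entry of an interaction to be of constant size.
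\end{remark}

\subsection{Mean-square separation}

In this subsection, $t=2$ and the total width is at most $\lambda$.

\begin{theorem}
\label{thm:meansquare}
For $0<\varepsilon\le2\lambda/3$,
\[
C_*^{-1}\bigl(q\sqrt{L_0}+L_0\bigr)\le n_2\le C_*\bigl(q\sqrt{L_0}+L_0\bigr).
\]
For fixed $\lambda$ and $\varepsilon$, the upper bound is attained in time polynomial in $p$, $q$, and $L_0$.
\end{theorem}

With this sample size, the neighboring interactions cannot in general be estimated.
We remove their effect by conditioning instead.

\begin{definition}[Box]
A \emph{box} for a node $i$ is a nonempty event $\B=\{X_l\in\B_l\text{ for all }l\ne i\}$ with $\B_l\subset[q]$.
Its \emph{dependence} is
\[
\dep_i(\B)\coloneqq\max_{l\ne i}\ \max_{f,g\colon[q]\to[-1,1]}\Cov\bigl(f(X_i),g(X_l)\mid\B\bigr).
\]
For $j\ne i$, let $\B^{j}\supset\B$ be the event obtained by dropping the restriction on $X_j$.
\end{definition}

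Small dependence does not imply that $X_i$ and $X_l$ are nearly independent in total variation.
For example, a table of random signs has small correlation with every product $f(x_i)g(x_l)$.
The following proposition shows that small dependence is nevertheless enough to isolate every edge at $i$.
It is the main step, and Appendix~\ref{app:isolation} contains its proof.

\begin{proposition}
\label{prp:isolation}
For every $\eta>0$, there is $\tau=\tau(\lambda,\eta)\in(0,1]$ with the following property.
If $\dep_i(\B)\le\tau$ and $j\ne i$, then the density $m$ of $(X_i,X_j)$ given $\B^j$ satisfies
\[
\norm{\Pi_{\{i,j\}}\log m-\theta_{ij}}_2\le\eta .
\]
\end{proposition}

The next proposition shows that such a box can be found from a number of samples linear in $q$.
Appendix~\ref{app:box} contains its proof.

\begin{proposition}
\label{prp:box}
For every $\tau\in(0,1]$, there are $w>0$ and $W<\infty$, depending only on $\lambda$ and $\tau$, with the following property.
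From $W(q+L_0)$ samples one can compute a box $\B$ for each node $i$ such that, with probability at least $1-\delta/2$, all these boxes satisfy $P(\B)\ge w$ and $\dep_i(\B)\le\tau$.
The running time is polynomial for fixed $\lambda$ and $\tau$.
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:meansquare}]
Let $K=K(\lambda)\ge1$ be the constant of Lemma~\ref{lem:equivalence} in Appendix~\ref{app:auxiliary}.
Set $\eta\coloneqq\varepsilon/(4K^2)$ and take $\tau$ from Proposition~\ref{prp:isolation}.
Use half of the sample to find the boxes of Proposition~\ref{prp:box}, and suppose that this step succeeds.

Fix $i\ne j$, and let $\B$ be the box for $i$.
Let $m$ be the density of $(X_i,X_j)$ given $\B^j$, and let $m^\otimes$ be the product of its marginals.
By \eqref{eq:cavity}, $|\log m|\le4\lambda$.
Proposition~\ref{prp:isolation} and Lemma~\ref{lem:equivalence} give
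\[
\norm{m-m^\otimes}_2\le\frac{\varepsilon}{4K}\quad\text{if }\theta_{ij}=0,
\qquad
\norm{m-m^\otimes}_2\ge\frac{3\varepsilon}{4K}\quad\text{if }\norm{\theta_{ij}}_2\ge\varepsilon .
\]
It thus suffices to estimate $\norm{m-m^\otimes}_2^2$ within $\varepsilon^2/(8K^2)$, and to declare an edge when the estimate exceeds $\varepsilon^2/(4K^2)$.

The observations in the second half that fall in $\B^j$ give independent samples from $m$.
By Chernoff's bound, there are at least $wn/4$ of them except with probability $e^{-wn/16}\le\delta/(2p^2)$.
Combining the first coordinate of one sample with the second coordinate of another gives a sample from $m^\otimes$.
Lemma~\ref{lem:collision}, on a set of size $q^2$, achieves the required accuracy with failure probability $\delta/(2p^2)$ from $C_*(q\sqrt{L_0}+L_0)$ samples.
A union bound over the pairs $i<j$ finishes the proof.
\end{proof}

\begin{remark}[Comparison with \citet{Bresler2015} and \citet{Hamilton2017}]
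These algorithms also condition until no variable has much influence on $X_i$.
They condition on the values of whole variables, so each added variable divides the available sample by about $q$.
Proposition~\ref{prp:box} conditions on one learned bit at a time, and the number of bits does not depend on $p$ or $q$.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

In this section, we prove the lower bounds in Theorems~\ref{thm:entrywise} and \ref{thm:meansquare}.
Both hold already for deciding whether the structure is empty.
We use the following form of the second moment method.

\begin{lemma}
\label{lem:testing}
Let $R_1,\dots,R_M$ have densities $\Lambda_1,\dots,\Lambda_M$ with respect to $R_0$.
Suppose that $R_0[\Lambda_k^2]\le V$ for all $k$ and $R_0[\Lambda_k\Lambda_{k'}]\le1$ for $k\ne k'$.
If a test $\phi$ with values in $[0,1]$ satisfies $R_0[\phi]\le\delta$ and $R_k[\phi]\ge1-\delta$ for all $k\ge1$, then $V\ge1+M/(4\delta)$.
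\end{lemma}

\begin{proof}
The average $\bar\Lambda$ of the densities has variance at most $(V-1)/M$ under $R_0$.
By the Cauchy--Schwarz inequality,
$1/2\le1-2\delta\le R_0[\phi(\bar\Lambda-1)]\le\sqrt{\delta(V-1)/M}$.
\end{proof}

Below, $q'\coloneqq\lfloor q/2\rfloor\ge q/3$.
We also use $\log(1+cy)\ge c\log(1+y)$ for $c\in[0,1]$ and $y\ge0$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:entrywise}]
Let $\beta\coloneqq2^t\varepsilon\le\min\{1,\lambda\}$.
Let $P_0$ be the product model in which each $\theta_i$ equals $\lambda-\beta$ on $q'$ symbols, $-(\lambda-\beta)$ on $q'$ \emph{rare} symbols, and $0$ on the remaining symbol, if there is one.
Fix $\lfloor p/t\rfloor$ disjoint sets of size $t$.
For each such set $S$ and each tuple $a$ of $t$ rare symbols, define
\[
P_{S,a}(x)\propto P_0(x)\exp\bigl(\beta1_{\{x_S=a\}}\bigr).
\]
The centered component of $\beta1_{\{x_S=a\}}$ on $T\subset S$ is $\beta q^{|T|-t}\prod_{i\in T}(1_{\{x_i=a_i\}}-1/q)$.
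The supremum norms of these components sum to $\beta$, so the width of $P_{S,a}$ is at most $\lambda$.
Its structure is $\{S\}$, and $\norm{\theta_S}_\infty=\beta(1-1/q)^t\ge\varepsilon$.
The structure of $P_0$ is empty.

The number of alternatives is $M\ge pq/(6t)$.
Put
\[
\pi\coloneqq P_0(x_S=a)\le\bigl(3e^{2}e^{-2\lambda}/q\bigr)^t .
\]
The density of $P_{S,a}$ with respect to $P_0$ is $1+\alpha(1_{\{x_S=a\}}-\pi)$, where $0<\alpha\le e^\beta-1\le2\beta$.
In $L^2(P_0)$, two different such densities have inner product $1$ or $1-\alpha^2\pi^2\in[0,1]$, and each has squared norm at most $1+\alpha^2\pi$.
Lemma~\ref{lem:testing} applies to the $n$-fold products with $V=\exp(n\alpha^2\pi)$.
It gives
\[
4n\beta^2\pi\ge\log\Bigl(1+\frac{pq}{24t\delta}\Bigr)\ge\frac{L}{24t},
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:meansquare}]
Let $\beta\coloneqq3\varepsilon/2\le\lambda$.
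Divide $[2q']^2$ into $q'^2$ blocks of size $2\times2$.
For a sign vector $\sigma$ indexed by the blocks, set
\begin{equation}
\label{eq:checkerboard}
\theta^\sigma\coloneqq\beta\sigma_k\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\ \text{on block }k,
\qquad\theta^\sigma\coloneqq0\ \text{outside }[2q']^2 .
\end{equation}
This table is centered, and $\norm{\theta^\sigma}_2=2q'\beta/q\ge\varepsilon$.
The density proportional to $e^{\theta^\sigma}$ is
\[
m_\sigma=\bar m+Z^{-1}\sinh\theta^\sigma,\qquad\bar m\coloneqq Z^{-1}\cosh\theta^\sigma,
\]
where neither $Z\ge1$ nor $\bar m$ depends on $\sigma$.
The density $\bar m$ is bounded by $C$ and is constant outside a set of measure at most $2/q$.
Hence, $\norm{\bar m}_2^2\le1+C/q$.
Moreover,
\[
\ang{m_\sigma,m_{\sigma'}}=\norm{\bar m}_2^2+\frac{4\sinh^2\beta}{Z^2q^2}\sum_k\sigma_k\sigma'_k .
\]
For independent uniform $\sigma$ and $\sigma'$, the inequalities $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$ give
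\[
V\coloneqq\E\bigl[\ang{m_\sigma,m_{\sigma'}}^n\bigr]\le\exp\bigl(Cn/q+Cn^2/q^2\bigr).
\]
Since $m_\sigma\le C$, we also have $V\le e^{Cn}$.

Let $R_0$ be the law of $n$ uniform samples.
For each of $M=\lfloor p/2\rfloor$ disjoint pairs of nodes, consider the law of $n$ samples from the model whose only interaction is $\theta^\sigma$ on that pair, averaged over $\sigma$.
Under $R_0$, the densities of these $M$ laws are independent and have second moment $V$.
Lemma~\ref{lem:testing} gives $\log V\ge L_0/12$.
Therefore, $n\ge L_0/C$ and $n/q+n^2/q^2\ge L_0/C$.
As $L_0\ge1$, the second inequality implies $n\ge q\sqrt{L_0}/C$.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section, two examples show why Theorem~\ref{thm:meansquare} follows neither from parameter estimation nor from marginal independence tests.

\subsection{An edge that can be detected but not estimated}

The following proposition concerns the model whose only interaction is the table \eqref{eq:checkerboard}.

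\begin{proposition}
Let $\sigma$ be uniform, and suppose that $n\le q'^2/2$.
Then every estimator $\hat\theta$ satisfies $\E\norm{\hat\theta-\theta^\sigma}_2^2\ge\norm{\theta^\sigma}_2^2/2\ge\varepsilon^2/2$.
\end{proposition}

\begin{proof}
At least half of the blocks contain no observation.
Since $Z$ does not depend on $\sigma$, the signs of these blocks are uniform given the data.
Each of them contributes at least $4\beta^2/q^2$ to the expected squared error.
\end{proof}

For fixed $p$, $\lambda$, $\varepsilon$, and $\delta$, recovering the graph thus takes order $q$ samples, while estimating one edge takes order $q^2$.

\subsection{An edge between independent variables}

Let $q$ be even, and let $\chi\colon[q]\to\{\pm1\}$ have mean zero.
Write $\chi_l\coloneqq\chi(x_l)$ and consider
\[
H(x)=\beta\chi_1\chi_3+\beta\chi_2\chi_3-\alpha\chi_1\chi_2,\qquad\tanh\alpha=\tanh^2\beta .
\]
Summing over $x_3$ produces a factor proportional to $1+\chi_1\chi_2\tanh^2\beta$, and hence to $e^{\alpha\chi_1\chi_2}$.
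The adjacent variables $X_1$ and $X_2$ are therefore independent.
Given $\chi_3=1$, their density $m$ satisfies $\Pi_{\{1,2\}}\log m=\theta_{12}$ exactly.
Thus, one bit of $X_3$ isolates the edge, and the algorithm has to learn which bit to use.

\section{Conclusion}

We have determined the dependence of the sample complexity on the alphabet size.
It is $q^t\log(pq)$ under entrywise separation, and $q\sqrt{\log p}+\log p$ for pairwise models under mean-square separation.
The second result is sharp in $p$, $q$, and $\delta$ only.
The constant given by our proof is doubly exponential in a polynomial of $e^\lambda/\varepsilon$, and the proof uses the total width.
We leave open the best dependence on $\varepsilon$ and $\lambda$ in that result, as well as the mean-square rate for $t\ge3$.

\appendix

\section{Auxiliary results}
\label{app:auxiliary}

This appendix collects three lemmas proved by standard methods.
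The first bounds an empirical process.

\begin{lemma}
\label{lem:deviation}
Let $\G$ be contained in $\lambda$ times the convex hull of $M$ functions with values in $\{\pm1\}$.
Suppose that $\Psi(x,\,\cdot\,)$ is $\omega(x)$-Lipschitz on $[-\lambda,\lambda]$, where $\omega\le bN$ and $P[\omega]\le b$.
Let $P_n$ be the empirical measure of $n$ samples, and put $\zeta\coloneqq\log(2M/\delta')$.
If $N\zeta\le n$, then with probability at least $1-\delta'$,
\[
Z\coloneqq\sup_{g\in\G}\bigl|(P_n-P)[\Psi(x,g(x))-\Psi(x,0)]\bigr|\le8b\lambda\sqrt{N\zeta/n}.
\]
\end{lemma}

\begin{proof}
Let $\sigma_k$ be independent uniform signs.
We use the contraction principle \citep[Theorem~4.12]{Ledoux1991}.
For convex increasing $F$, $1$-Lipschitz maps $\varphi_k$ vanishing at $0$, and suprema over a bounded set of vectors $v$, it states that
\[
\E F\Bigl(\tfrac12\sup_v\Bigl|\sum_k\sigma_k\varphi_k(v_k)\Bigr|\Bigr)\le\E F\Bigl(\sup_v\Bigl|\sum_k\sigma_kv_k\Bigr|\Bigr).
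\]
Symmetrization, contraction, and a sum over the vertices of the hull give, for $s>0$,
\[
\E e^{snZ}\le\E\exp\Bigl(4s\sup_{g\in\G}\Bigl|\sum_k\sigma_k\omega(X^{(k)})g(X^{(k)})\Bigr|\Bigr)\le2M\,P[\cosh(4s\lambda\omega)]^n .
\]
Take $s\coloneqq\sqrt{\zeta/(nN)}/(4b\lambda)$, so that $4s\lambda\omega\le1$.
Since $\cosh y\le1+y^2$ for $|y|\le1$ and $P[\omega^2]\le b^2N$, the right-hand side is at most $2Me^\zeta$.
By Markov's inequality, $snZ\le2\zeta$ except with probability $2Me^{-\zeta}=\delta'$.
\end{proof}

The second lemma compares two measures of dependence.

\begin{lemma}
\label{lem:equivalence}
Let $m$ be a density on $[q]^2$ with $|\log m|\le4\lambda$.
Let $m^\otimes$ be the product of its marginals, and write $\Pi\coloneqq\Pi_{\{1,2\}}$.
Then, for some $K=K(\lambda)\ge1$,
\[
K^{-1}\norm{\Pi\log m}_2\le\norm{m-m^\otimes}_2\le K\norm{\Pi\log m}_2 .
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\Pi\log m=\Pi(\log m-\log m^\otimes)$, because $m$ and $m^\otimes$ are bounded below.
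For the second, let $m'\coloneqq\exp(\log m-\Pi\log m)$.
This is a product function with $|\log m'|\le12\lambda$ and $\norm{m-m'}_2\le C\norm{\Pi\log m}_2$.
The map $f\mapsto(U_1f)(U_2f)/U_{\{1,2\}}f$ is $C$-Lipschitz in $\norm{\,\cdot\,}_2$ on functions with $|\log f|\le12\lambda$.
It fixes $m'$ and sends $m$ to $m^\otimes$.
Hence, $\norm{m^\otimes-m'}_2\le C\norm{m-m'}_2$, and the triangle inequality gives the claim.
\end{proof}

The third lemma estimates a squared distance by counting collisions.

\begin{lemma}
\label{lem:collision}
Let $m$ and $m'$ be densities on a set of size $k$, both bounded by $b\ge1$.
Let $0<\eta\le1$ and $\zeta\ge1$.
Then $\norm{m-m'}_2^2$ can be estimated within $\eta$, with probability at least $1-e^{-\zeta}$, from $O_{b,\eta}(\sqrt{k\zeta}+\zeta)$ samples of each density.
\end{lemma}

\begin{proof}
It suffices to estimate each of $\ang{m,m}$, $\ang{m,m'}$, and $\ang{m',m'}$ within $\eta/4$.
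We treat $\ang{m,m'}$, and the other two are handled in the same way with two independent samples of one density.
Let $\Gamma$ be a sufficiently large multiple of $b^2\zeta/\eta^2$, and set
\[
\kappa\coloneqq\min\bigl\{\eta/(8b^3),\sqrt{\Gamma/k}\bigr\},\qquad R\coloneqq\lceil\Gamma/(k\kappa^2)\rceil,\qquad V\coloneqq Rk\kappa^2\in[\Gamma,2\Gamma].
\]
In each of $R$ rounds, draw an independent $\mathrm{Poisson}(k\kappa)$ number of samples from each density.
Let $N$ count the pairs (round, point) for which the point is hit by both samples in that round.

By Poisson splitting, $N$ is a sum of independent Bernoulli variables.
The one for the point $x$ has mean $(1-e^{-\kappa m(x)})(1-e^{-\kappa m'(x)})$.
Since $y(1-y/2)\le1-e^{-y}\le y$ for $y\ge0$, we obtain
\[
\bigl|\E N/V-\ang{m,m'}\bigr|\le\kappa b^3\le\eta/8,\qquad\E N\le b^2V .
\]
Bernstein's inequality gives $|N-\E N|\le\eta V/8$ except with probability $2\exp\{-\eta^2\Gamma/(192b^2)\}$.
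Thus, $N/V$ has the required accuracy.

The number of samples drawn from each density is Poisson with mean $V/\kappa$.
This mean is at least $\Gamma$ and at most $2\max\{8b^3\Gamma/\eta,\sqrt{k\Gamma}\}$.
The number exceeds twice its mean with probability at most $e^{-\Gamma/3}$, and we count this event as a failure.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}

\subsection{Estimation of the slices}
\label{app:slices}

\begin{proof}[Proof of Proposition~\ref{prp:slices}]
For $|A|=s$, the class $\G_A$ lies in $\lambda$ times the convex hull of the sign functions of $t-s$ coordinates.
Their number $M_s$ satisfies
\[
\log M_s\le t\log p+q^{t-s}.
\]
Choosing one such function for each value of $x_i$ shows that $\mathcal{H}_i$ lies in $\lambda$ times the convex hull of $M_1^q$ sign functions.

There are at most $(pq)^t$ programs.
We apply Lemma~\ref{lem:deviation} to each, conditionally on the earlier parts of the sample, with $\delta'\coloneqq\delta/\{2(pq)^t\}$.
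In Step~$0$, we may take $\omega=C$ and $N=1$.
In Step~$s$, we may take $\omega=C(q^s1_{\{x_A=a\}}+1)$ and $N=q^s$, because $P(x_A=a)\le Cq^{-s}$ by \eqref{eq:cavity}.
Since $s\le t-1$, in every case
\[
N\zeta\le C(q^t+q^{t-1}L).
\]
Thus, with probability at least $1-\delta/2$, every computed minimizer has population risk within $Cr$ of the minimum over its class.
We work on this event.

\emph{Step $0$.}
Let $\Delta\coloneqq H_{\{i\}}-\tilde H_{\{i\}}$.
Since $U_i\Delta=0$, equation \eqref{eq:cavity} gives
\[
Cr\ge P[e^{-\tilde H_{\{i\}}}]-P[e^{-H_{\{i\}}}]=\gamma_{\{i\}}Q_{\{i\}}[e^\Delta-1-\Delta]\ge C^{-1}\norm{\Delta}_P^2 .
\]
By \eqref{eq:average} and \eqref{eq:decomposition}, it follows that $\norm{\tilde H_A-H_A}_P^2\le Cr$ for all $|A|\le t$.

\emph{Step $s$.}
Suppose that the claim holds for all sets of size less than $s$, and fix $A$ and $a$ with $|A|=s$.
By \eqref{eq:average}, $\norm{\hat b_{A,a}-b_{A,a}}_P^2\le Cr$.
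For $s=1$ both functions are zero.
Define
\[
w\coloneqq e^{b_{A,a}-\hat b_{A,a}},\qquad w'\coloneqq U_Ae^{H_A-\tilde H_A}.
\]
These functions of $x_{-A}$ lie between $1/C$ and $C$.
Each is within $C\sqrt r$ of $1$ in $L^2(\mu_A)$.

By \eqref{eq:cavity} and \eqref{eq:decomposition}, the population version of \eqref{eq:loss} is
\[
\mathcal{R}(g)=\gamma_A\,\mu_A\bigl[w\,e^{g_{A,a}-g}+w'g\bigr].
\]
With $\Delta\coloneqq g_{A,a}-\hat g_{A,a}$, we obtain
\begin{align*}
Cr\ge\mathcal{R}(\hat g_{A,a})-\mathcal{R}(g_{A,a})
&=\gamma_A\,\mu_A\bigl[w(e^\Delta-1-\Delta)+(w-w')\Delta\bigr]\\
&\ge C^{-1}\norm{\Delta}_{\mu_A}^2-C\sqrt r\,\norm{\Delta}_{\mu_A}.
\end{align*}
Hence, $\norm{\Delta}_{\mu_A}^2\le Cr$, and so $\norm{\Delta}_P^2\le Cr$.
The induction has $t-1$ steps, so the final constant is again of the form $C$.
\end{proof}

\subsection{Isolation of an edge}
\label{app:isolation}

\begin{proof}[Proof of Proposition~\ref{prp:isolation}]
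Write $u\coloneqq x_i$, $y\coloneqq x_{-i}$, and $z\coloneqq x_{-\{i,j\}}$.
Let $\nu$ be the distribution on $[q]$ proportional to $e^{\theta_i}$, and let $\mu$ be $\mu_{\{i\}}$ conditioned on $\B$.
The law $Q$ of $(u,y)$ given $\B$ is proportional to $e^h\,\nu\otimes\mu$, where
\[
h(u,y)\coloneqq\theta_{ij}(u,y_j)+h^-(u,z),\qquad h^-(u,z)\coloneqq\sum_{l\ne i,j}\theta_{il}(u,z_l).
\]
Because $\B$ is a product set, $\mu$ has the following property:
\begin{equation}
\label{eq:conditional}
\text{given }y_{-l},\text{ the density of }y_l\text{ relative to the uniform law on }\B_l\text{ lies in }[e^{-2\lambda},e^{2\lambda}].
\end{equation}
Fix $\xi\in(0,1)$.
The constants $C$ below do not depend on $\xi$.

\emph{Step 1: reduction to few neighbors.}
Let $\lambda'\coloneqq\sum_{l\ne i,j}\norm{\theta_{il}}_\infty$.
If $\lambda'>0$, draw $\lceil\xi^{-2}\rceil$ independent indices $l\ne i,j$ with probabilities $\norm{\theta_{il}}_\infty/\lambda'$, and average the functions $\lambda'\theta_{il}/\norm{\theta_{il}}_\infty$.
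The average is unbiased for $h^-$ and has pointwise variance at most $\lambda^2\xi^2$.
Fix a realization whose squared error in $L^2(\nu\otimes\mu)$ is at most this value, and merge repeated indices.
Then add the index $j$, with $h_j\coloneqq\theta_{ij}$.
We obtain a set $J\ni j$ with $|J|\le\xi^{-2}+2$ and functions $h_l(u,y_l)$ such that
\begin{equation}
\label{eq:maurey}
\sum_{l\in J}\norm{h_l}_\infty\le\lambda,\qquad
\Bigl\lVert h^--\sum_{l\in J\setminus\{j\}}h_l\Bigr\rVert_{\nu\otimes\mu}\le\lambda\xi .
\end{equation}
If $\lambda'=0$, this holds with $J=\{j\}$.

\emph{Step 2: a bounded partition of the symbols.}
Let $\I$ be a partition of $[q]$.
For a function $F(u,v)$, where $u\sim\nu$ is independent of $v$, define
\[
\norm{F}_\I\coloneqq\sup_{f,g}\E[f(u)g(u,v)F(u,v)].
\]
The supremum is over $|f|,|g|\le1$ such that $g$ depends on $u$ only through its class in $\I$.
This norm is at most the $L^1$ norm.

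Let $K_l\coloneqq e^{h_l}$, and let $\bar K_l$ be its $\nu$-average in $u$ over each class.
We claim that some partition with at most $N=N(\lambda,\xi)$ classes satisfies
\begin{equation}
\label{eq:regular}
\norm{K_l-\bar K_l}_\I\le\xi/|J|\qquad\text{for all }l\in J,
\end{equation}
where $y_l$ is uniform on $\B_l$.

To see this, start from the trivial partition.
If \eqref{eq:regular} fails for some $l$, it has a witness $(f,g)$ in which $f$ takes values in $\{\pm1\}$.
Split every class according to $f$, and let $\bar K_l'$ be the new average.
The function $fg$ depends on $u$ only through its new class, so
\[
\xi/|J|<\E[fg(\bar K_l'-\bar K_l)]\le\bigl(\E[\bar K_l'^2]-\E[\bar K_l^2]\bigr)^{1/2}.
\]
No term of $\sum_{l\in J}\E[\bar K_l^2]$ decreases under refinement, and the sum is at most $|J|e^{2\lambda}$.
The process thus stops after at most $|J|^3e^{2\lambda}/\xi^2$ refinements.
Each refinement at most doubles the number of classes, which proves the claim.
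We set $\tau\coloneqq\xi/N$.

\emph{Step 3: replacement by averaged interactions.}
Define
\[
\bar h\coloneqq\sum_{l\in J}\log\bar K_l,\qquad\bar h^-\coloneqq\bar h-\log\bar K_j,
\]
and note that $|\log\bar K_l|\le\norm{h_l}_\infty$.
For $J'\subset J$, write $\prod_{l\in J'}K_l-\prod_{l\in J'}\bar K_l$ as a telescoping sum of terms $(K_l-\bar K_l)G_l$.
Here $0<G_l\le e^\lambda$, and $G_l$ does not depend on $y_l$.

Test one such term against $fg$ under $\nu\otimes\mu$, and condition on $y_{-l}$.
Then $G_l$ is a function of $u$ and can be absorbed into $f$.
The conditional density of $y_l$ can be absorbed into $g$.
By \eqref{eq:conditional} and \eqref{eq:regular}, the term contributes at most $e^{3\lambda}\xi/|J|$.
Taking $J'=J$ and $J'=J\setminus\{j\}$, and using \eqref{eq:maurey}, we obtain
\begin{equation}
\label{eq:counting}
\norm{e^h-e^{\bar h}}_\I\le C\xi,\qquad\norm{e^{h^-}-e^{\bar h^-}}_\I\le C\xi\qquad\text{under }\nu\otimes\mu .
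\end{equation}

\emph{Step 4: the averaged interaction is almost additive.}
Let $\bar Q$ be the law proportional to $e^{\bar h}\,\nu\otimes\mu$.
For a law $R$ of $(u,y)$, let $R^\otimes$ be the product of its two marginals, and put
\[
\Gamma(R)\coloneqq R[\bar h]-R^\otimes[\bar h].
\]
This quantity depends only on the joint law of $y$ and the class of $u$.
By \eqref{eq:counting} with $f=1$, these joint laws under $Q$ and $\bar Q$ are within $C\xi$ in total variation.
Since $|\bar h|\le\lambda$, we get $\Gamma(\bar Q)\le\Gamma(Q)+C\xi$.
The hypothesis $\dep_i(\B)\le\tau$ gives
\[
\Gamma(Q)=\sum_{l\in J}\sum_{I\in\I}\Cov_Q\bigl(1_I(u),\log\bar K_l(I,y_l)\bigr)\le N\lambda\tau=\lambda\xi .
\]

Let $D$ be the density of $\bar Q$ with respect to $\bar Q^\otimes$.
It lies between $1/C$ and $C$, and $\log D=\bar h-s(u)-s'(y)$ for some functions $s$ and $s'$.
These two functions have the same means under $\bar Q$ and $\bar Q^\otimes$.
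Moreover, $\bar Q^\otimes$ is within a factor $C$ of $\nu\otimes\mu$.
Therefore,
\begin{equation}
\label{eq:additive}
C\xi\ge\Gamma(\bar Q)=\bar Q^\otimes[(D-1)\log D]\ge C^{-1}\norm{\bar h-s-s'}_{\nu\otimes\mu}^2 .
\end{equation}

\emph{Step 5: removal of $j$.}
By \eqref{eq:conditional}, the bound \eqref{eq:additive} remains valid, with a larger $C$, when $y_j$ is made uniform on $\B_j$ and independent of $(u,z)$.
Average over $y_j$ and apply Jensen's inequality.
The average of $\log\bar K_j$ is a function of $u$, and the average of $s'$ is a function of $z$.
Hence,
\[
\norm{\bar h^--s_1(u)-s_2(z)}_{\nu\otimes\mu}\le C\sqrt\xi
\]
for some $s_1$ and $s_2$.
We may take the best additive approximation, namely $s_1=\mu[\bar h^-]$ and $s_2=\nu[\bar h^-]-(\nu\otimes\mu)[\bar h^-]$.
Both are bounded by $2\lambda$.
Together with \eqref{eq:counting}, this gives
\begin{equation}
\label{eq:rankone}
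\norm{e^{h^-}-e^{s_1(u)}e^{s_2(z)}}_\I\le C\sqrt\xi .
\end{equation}

\emph{Step 6: the pair density.}
Apply \eqref{eq:cavity} with $A=\{i,j\}$.
The law of $z$ under $\mu$ is within a factor $C$ of $\mu_{\{i,j\}}$ conditioned on $\B^j$.
Hence,
\[
m(u,v)=e^{\theta_i(u)+\theta_{ij}(u,v)}M(u,v),\qquad M(u,v)\coloneqq\mu\bigl[e^{h^-(u,z)}\psi(v,z)\bigr].
\]
Here $\psi$ collects this change of measure, the normalization, and the remaining terms of $H$ that involve $j$.
It does not depend on $u$ and lies between $1/C$ and $C$.

Let $M'(u,v)\coloneqq e^{s_1(u)}\mu[e^{s_2(z)}\psi(v,z)]$.
For fixed $v$, apply \eqref{eq:rankone} with $g=\psi(v,\,\cdot\,)/C$ and with $f$ equal to the sign of $M(\,\cdot\,,v)-M'(\,\cdot\,,v)$.
This gives
\[
\nu\bigl[|M(\,\cdot\,,v)-M'(\,\cdot\,,v)|\bigr]\le C\sqrt\xi .
\]
Both $M$ and $M'$ lie between $1/C$ and $C$, and $\nu$ is within a factor $C$ of uniform.
Thus, $\norm{\log M-\log M'}_2^2\le C\sqrt\xi$.
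The projection $\Pi_{\{i,j\}}$ fixes $\theta_{ij}$ and annihilates both $\theta_i$ and $\log M'$.
We conclude that
\[
\norm{\Pi_{\{i,j\}}\log m-\theta_{ij}}_2\le C\xi^{1/4}.
\]
It remains to choose $\xi$ so that the right-hand side is at most $\eta$.
\end{proof}

\subsection{Construction of a box}
\label{app:box}

We use the following theorem of \citet{Alon2006}.
There are a universal constant $\rho\in(0,1]$ and a deterministic polynomial-time algorithm that, given a matrix $\Sigma$, returns sign vectors $f$ and $g$ such that
\[
f^\top\Sigma g\ge\rho\max_{\norm{f'}_\infty,\norm{g'}_\infty\le1}f'^\top\Sigma g' .
\]

\begin{proof}[Proof of Proposition~\ref{prp:box}]
Set
\[
\kappa\coloneqq\rho\tau/3,\qquad d\coloneqq\lceil e^{2\lambda}/\kappa^2\rceil,\qquad w_0\coloneqq(\kappa/4)^d .
\]
For each node $i$, grow a binary tree of boxes whose root is the whole space.
A box $\B$ is examined if its depth is less than $d$ and its empirical probability is at least $w_0/2$.

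To examine $\B$, consider each $l\ne i$.
Form the $q\times q$ matrix of empirical covariances of $1_{\{X_i=u\}}$ and $1_{\{X_l=v\}}$ given $\B$, and run the algorithm of Alon and Naor on it.
If some returned pair $(f,g)$ has value greater than $2\kappa$, split $\B$ into the two boxes $\B\cap\{g(X_l)=\pm1\}$.
Otherwise, output $\B$ and stop.
At most $2^d$ boxes are examined.

\emph{Concentration.}
Consider all functions $1_\B f(x_i)g(x_l)$, where $f$ and $g$ are sign functions and $\B$ is defined by at most $d$ restrictions on single coordinates.
There are at most $(p2^q)^{d+2}$ of them, including all choices of $i$ and $l$.
By Hoeffding's inequality, $W(q+L_0)$ samples make all their empirical means accurate to $\kappa w_0/12$, with probability at least $1-\delta/2$.
We work on this event.

Every examined box then has probability at least $w\coloneqq w_0/4$.
Its empirical conditional means of $fg$, $f$, and $g$ are accurate to $\kappa/3$, so its empirical conditional covariances are accurate to $\kappa$.
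By bilinearity, the maximum defining $\dep_i(\B)$ is attained at sign functions.
An output box therefore satisfies $\dep_i(\B)\le2\kappa/\rho+\kappa\le\tau$.

\emph{Some box is output.}
Let $m_\B$ be the density of $X_i$ given $\B$.
By \eqref{eq:cavity}, $1\le\norm{m_\B}_2^2\le e^{2\lambda}$.
Suppose that $\B$ is split into $\B_+$ and $\B_-$, with conditional probabilities $\pi_+$ and $\pi_-$.
The pair $(f,g)$ that caused the split satisfies
\[
\kappa\le\Cov\bigl(f(X_i),g(X_l)\mid\B\bigr)=2\pi_+\pi_-\ang{f,m_{\B_+}-m_{\B_-}}.
\]
The inner product is at most $2$, so $\pi_\pm\ge\kappa/4$.
Moreover,
\[
\pi_+\norm{m_{\B_+}}_2^2+\pi_-\norm{m_{\B_-}}_2^2-\norm{m_\B}_2^2
=\pi_+\pi_-\norm{m_{\B_+}-m_{\B_-}}_2^2\ge\frac{\kappa^2}{4\pi_+\pi_-}\ge\kappa^2 .
\]
Thus, one child increases the squared norm by at least $\kappa^2$.

Suppose that no box is output, and follow such children from the root.
Every box on this path of depth less than $d$ has probability at least $w_0$, so it is examined and split.
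At depth $d$, the squared norm is at least $1+d\kappa^2>e^{2\lambda}$, a contradiction.
\end{proof}

\end{document}
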